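# Rational closure in $\mathcal{SHOIQ}$: the limits of its semantic characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano, Gliozzi, Olivetti and Pozzato characterize rational closure in $\mathcal{SHIQ}$ by minimal canonical models, and observe that such models may not exist in $\mathcal{SHOIQ}$. We study how far the characterization extends. Take a $\mathcal{SHOIQ}$ TBox with nominal-free defeasible inclusions, whose closure over $\mathcal{SHIQ}$ queries has more than one finite rank. We show that some class of its ranked models characterizes this closure exactly when the TBox entails the result of replacing its nominals by $\bot$. Over $\mathcal{ALC}$ queries, the existence of such a class is undecidable, already with one nominal and one defeasible inclusion. For a single query, and numbers in unary, the existence of a canonical model is $\mathrm{P}^{\mathrm{NExp}}$-complete. Weakening canonicity to maximality makes entailment $\mathrm{coNExp}^{\mathrm{NP}}$-hard, and undecidable if maximality refers to all $\mathcal{ALC}$ concepts.

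## 1 Introduction

Nonmonotonic extensions of Description Logics (DLs) allow an ontology to state properties that admit exceptions, for instance that persons are normally employed. Ontologies also use nominals, as in the statement that every Italian is a citizen of Italy. The two features interact. Italy may be a monarchy and it may be a republic, but no model shows both possibilities at once, whereas the semantics of typicality relies on models in which all possibilities are present.

Among the proposed extensions, the rational closure of Lehmann and Magidor [11] is attractive because it is computed by ordinary entailment tests [4]. Giordano, Gliozzi, Olivetti and Pozzato [6] define it for $\mathcal{SHIQ}$ and prove that it coincides with entailment over minimal *canonical* models, which realize every consistent combination of the concepts in the knowledge base and the query. They give a $\mathcal{SHOIQ}$ knowledge base without canonical models, and ask for a refined semantics. Bonatti [1] later showed that the construction cannot be extended to logics without the disjoint model union property. This concerns a logic as a whole. It leaves open which TBoxes and which queries can still be treated.

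In this work we address that question, allowing as a semantics *any* class of ranked models of the TBox. As in [6], typicality occurs in a TBox only on the left of inclusions. We call a closure *flat* if all its finite ranks are $0$; it then adds nothing to monotonic entailment. If queries may contain nominals, only flat closures have a semantics. For $\mathcal{SHIQ}$ queries and nominal-free defeasible inclusions, a non-flat closure has a semantics exactly when the TBox entails its own version with $\bot$ in place of the nominals (Theorem 1). The closure is then that of a $\mathcal{SHIQ}$ TBox, so in this setting the result of [6] cannot be extended to any new closure.

One may hope to gain ground by asking simpler queries. Our main result is that the boundary then becomes undecidable (Theorem 2). No algorithm distinguishes the TBoxes whose closure over $\mathcal{ALC}$ queries is the theory of a single model from those for which it is inconsistent. The same holds for $\mathcal{SHIQ}$ queries, as soon as they cannot count along one particular inverse role.

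Concerning the canonical models of [6], which depend on a single query, we show that their existence is $\mathrm{P}^{\mathrm{NExp}}$-complete with numbers in unary (Theorem 3). The most direct refinement asks only for a maximal set of realized concepts. Entailment is then $\mathrm{coNExp}^{\mathrm{NP}}$-hard, and undecidable if all $\mathcal{ALC}$ concepts are taken into account (Theorem 4).

## 2 A nonmonotonic extension of $\mathcal{SHOIQ}$

$\mathcal{SHOIQ}$ adds nominals $\{o\}$ to $\mathcal{SHIQ}$. We assume infinitely many names of each kind, and numbers written in unary. A *TBox* is a finite set $K=K_F\cup K_D$. The *strict part* $K_F$ contains concept inclusions, role inclusions and transitivity axioms. The set $K_D$ contains *defaults* $\mathbf T(C)\sqsubseteq D$, with *antecedent* $C$. Concepts never contain $\mathbf T$. Ordinary ABox assertions can be written in $K_F$ using nominals.

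**Definition 1 (Ranked models).** A ranked interpretation $\mathcal M$ is an interpretation $I$ with a function $k$ from its domain $\Delta$ to the ordinals. It satisfies $\mathbf T(C)\sqsubseteq D$ if the *minimal* instances of $C$, those of least rank, are instances of $D$. The minimal instances of $\top$ are called *typical*. We write $k_{\mathcal M}(C)$ for the least rank of an instance of $C$, or $\infty$ if there is none. A model of $K$ is *minimal* if no other ranking of $I$ that is pointwise at most $k$ gives a model of $K$.

A *query language* $Q$ is a set of concepts containing $\top$ and closed under Boolean operations. We use the name of a DL also for the set of all its concepts. A model *realizes* a concept if the concept has an instance in it.

**Definition 2 (Canonical and maximal models).** The *$Q$-profile* of a model is the set of concepts of $Q$ that it realizes. A model of $K$ is *$Q$-canonical* if its profile includes that of every model of $K$. It is *$Q$-maximal* if no model of $K$ has a strictly larger profile.

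For a query inclusion $q$, let $\mathcal S$ contain the concepts and subconcepts in $K$ and $q$, and let $Q_q$ be its Boolean closure. The $Q_q$-canonical models are the canonical models of [6]. The *type* of an element is the set of concepts in $\mathcal S$ that it satisfies. Comparing $Q_q$-profiles amounts to comparing sets of realized types.

We use the fact that satisfiability of strict $\mathcal{SHOIQ}$ TBoxes is NExp-complete [17]. The following consequence is a variant of Pearl's tolerance test [14].

**Proposition 1.** *It is in NExp to decide whether $K$ has a model, a model realizing a given concept $C$, or a model with a typical instance of $C$.*

*Proof.* We claim that a model of $K_F$ can be ranked into a model of $K$ iff some of the defaults can be listed as $\mathbf T(C_j)\sqsubseteq D_j$, $1\le j\le p$, so that the unlisted ones have empty antecedents and every concept $C_j\sqcap\bigsqcap_{i\ge j}(\neg C_i\sqcup D_i)$ has an instance.

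Given a ranking, list the defaults with nonempty antecedents by nondecreasing $k_{\mathcal M}(C_j)$, and take minimal instances. Given a list, let $k(x)$ be the largest $i$ with $x\in C_i\sqcap\neg D_i$, or $0$ if there is none. The $j$-th witness has rank below $j$, while all instances of $C_j\sqcap\neg D_j$ have rank at least $j$.

So we guess the list and make one strict satisfiability test, with fresh nominals for the witnesses. For the second problem, add $\{o'\}\sqsubseteq C$ with $o'$ fresh. For the third, add $\mathbf T(\top)\sqsubseteq C$. This is correct because moving a typical element below all the others can only shrink the sets of minimal instances. ∎

## 3 Rational Closure for $\mathcal{SHOIQ}$

We use the construction of [6] unchanged. A concept $C$ is *exceptional* for a TBox $E$ if no model of $E$ has a typical instance of $C$. Let $E_0=K$, and let $E_{i+1}$ consist of $K_F$ and the defaults of $E_i$ whose antecedents are exceptional for $E_i$.

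**Definition 3 (Rational closure).** We let $\mathit{rank}(C)$ be the least $i$ such that $C$ is not exceptional for $E_i$, or $\infty$ if there is none. The *closure of $K$ over $Q$* is
$$\overline K_Q=\{\mathbf T(C)\sqsubseteq D \mid C,D\in Q,\ \mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)\text{ or }\mathit{rank}(C)=\infty\}.$$
It is *flat* if every concept of $Q$ has rank $0$ or $\infty$.

We omit the strict consequences of $K_F$, which hold in every model of $K$. Ranks are computable by Proposition 1. Since the $E_i$ decrease, $\mathit{rank}(C)\le i$ iff some model of $E_i$ has a typical instance of $C$. In particular, the rank of a disjunction is the least rank of a disjunct. A default of $K$ belongs to $E_i$ iff its antecedent has rank at least $i$.

The next facts are known for $\mathcal{SHIQ}$ [6] and remain true with nominals.

**Proposition 2.** *(i) A concept realized in a model of some $E_i$ has finite rank. (ii) If $\mathcal M$ is a model of $K$, then $k_{\mathcal M}(C)\ge\mathit{rank}(C)$ for all $C$.*

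*Proof.* (i) Choose $n\ge i$ with $E_{n+1}=E_n$. The given model satisfies $E_n$. Suppose that some antecedent of $E_n$ has an instance, and let $\alpha$ be the least rank of any such instance. Resetting to $0$ all ranks up to $\alpha$ preserves the minimal instances of these antecedents and makes one of them typical. This contradicts $E_{n+1}=E_n$. So all these antecedents are empty, and the constant ranking gives a model of $E_n$ in which every element is typical.

(ii) Let $\mathcal M_i$ result from resetting to $0$ all ranks up to $i$. By induction, $\mathcal M_i$ satisfies $E_i$. Indeed, if it does, the antecedents of $E_{i+1}$ have no instance of rank at most $i$ in $\mathcal M$, so their minimal instances in $\mathcal M$ and $\mathcal M_{i+1}$ agree. Hence $k_{\mathcal M}(C)=i$ implies $\mathit{rank}(C)\le i$. Infinite ordinals are covered by (i). ∎

**Definition 4 (Semantics of a closure).** The closure $\overline K_Q$ is *consistent* if some model of $K$ satisfies it. It *has a semantics* if there is a class of models of $K$ such that, for $C,D\in Q$, the inclusion $\mathbf T(C)\sqsubseteq D$ belongs to $\overline K_Q$ iff it holds throughout the class. A model $\mathcal M$ of $K$ is *exact for $Q$* if $k_{\mathcal M}(C)=\mathit{rank}(C)$ for all $C\in Q$.

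An exact model is $Q$-canonical, and by itself provides a semantics. If $K$ is satisfiable, a closure with a semantics is consistent, because it does not contain $\mathbf T(\top)\sqsubseteq\bot$.

**Proposition 3.** *Let $\mathcal M$ satisfy $\overline K_Q$, and let $C,D\in Q$ with $\mathit{rank}(C)<\mathit{rank}(D)$. If $\mathcal M$ realizes $D$, it realizes $C$.*

*Proof.* The closure contains $\mathbf T(C\sqcup D)\sqsubseteq\neg D$. So a minimal instance of $C\sqcup D$ is an instance of $C$. ∎

**Example 1.** Let $K=\{\mathit{Italian}\sqsubseteq\exists\mathit{citizenOf}.\{\mathit{italy}\},\ \mathbf T(\mathit{Person})\sqsubseteq\mathit{Employed}\}$. The concepts $\mathit{Italian}\sqcap\forall\mathit{citizenOf}.\mathit{Monarchy}$ and $\mathit{Italian}\sqcap\forall\mathit{citizenOf}.\neg\mathit{Monarchy}$ have rank $0$, and no model realizes both. The concept $D=\mathit{Person}\sqcap\neg\mathit{Employed}$ has rank $1$. By Proposition 3, $D$ is empty in every model of $K$ that satisfies $\overline K_{\mathcal{ALC}}$. Yet $\mathbf T(D)\sqsubseteq\bot$ is not in the closure, which therefore has no semantics.

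**Proposition 4.** *A flat closure has a semantics. If $\overline K_Q$ is not flat and has a semantics, some model of $K$ realizes all concepts of $Q$ of rank $0$. In particular, $\overline K_{\mathcal{SHOIQ}}$ has a semantics iff it is flat.*

*Proof.* A flat closure contains $\mathbf T(C)\sqsubseteq D$ iff $\mathit{rank}(C\sqcap\neg D)=\infty$. In that case the inclusion holds in all models of $K$, by Proposition 2. Otherwise some model has a typical instance of $C\sqcap\neg D$ and violates it. So the class of all models is a semantics.

If $D\in Q$ has finite positive rank, then $\mathbf T(D)\sqsubseteq\bot\notin\overline K_Q$. Some model in the class therefore realizes $D$, and Proposition 3 applies. For the last claim, a non-flat closure comes from a satisfiable $K$. For fresh $o$ and $A$, both $\{o\}\sqcap A$ and $\{o\}\sqcap\neg A$ then have rank $0$. ∎

Our lower bounds use at most one default, so we record what the definitions give in that case.

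**Proposition 5.** *Let $K$ be satisfiable, with the single default $\mathbf T(\top)\sqsubseteq\neg B$. A model of $K_F$ can be ranked into a model of $K$ iff it realizes $\neg B$. Its only minimal ranking is then $1$ on $B$ and $0$ elsewhere. A concept $C$ has rank $0$ if $C\sqcap\neg B$ is satisfiable with respect to $K_F$, rank $1$ if only $C$ is, and rank $\infty$ otherwise.*

*Proof.* The default says that no instance of $B$ is typical, and $E_1=K_F$. ∎

## 4 A Semantics for Rational Closure over $\mathcal{SHIQ}$ queries

Throughout this section, the defaults of $K$ contain no nominals. A superscript $\bot$ denotes replacement of every nominal by $\bot$. Thus $K^\bot$ is a $\mathcal{SHIQ}$ TBox with the same defaults as $K$.

We will use the following observation several times. *The disjoint union of one model of $K_F$, which interprets the nominals, and any number of models of $K_F^\bot$ is a model of $K_F$.* Indeed, each concept $C$ is evaluated as $C^\bot$ in the latter summands.

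**Proposition 6 (Stacking).** *Let $(\mathcal N_t)$ be a family in which $\mathcal N_t$ is a model of $E_{j_t}$ with least rank $0$. Suppose that all members, except possibly a distinguished one, satisfy $K_F^\bot$. Suppose also that, whenever an antecedent $C$ of $K$ has rank below some $j_t$, there is a $t'$ with $j_{t'}=\mathit{rank}(C)$ such that $\mathcal N_{t'}$ has a typical instance of $C$.*

*Form the disjoint union, interpret the nominals in the distinguished member, and give $x\in\mathcal N_t$ the rank $j_t+k(x)$. The result is a model of $K$.*

*Proof.* The strict part holds by the observation. Consider a default $\mathbf T(C)\sqsubseteq D$ and a minimal instance $x$ of $C$ in the union, say in $\mathcal N_t$. If $j_t>\mathit{rank}(C)$, some $\mathcal N_{t'}$ would supply an instance of smaller rank. So $j_t\le\mathit{rank}(C)$, and the default belongs to $E_{j_t}$. Since $x$ is also minimal in $\mathcal N_t$, it is an instance of $D$. ∎

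**Theorem 1 (Characterization for $\mathcal{SHIQ}$ queries).** *Let $K$ be a $\mathcal{SHOIQ}$ TBox with nominal-free defaults such that $\overline K_{\mathcal{SHIQ}}$ is not flat. The following are equivalent:*

- *(a) $\overline K_{\mathcal{SHIQ}}$ has a semantics;*
- *(b) every model of $K$ satisfies $K_F^\bot$;*
- *(c) $K$ has an exact model for $\mathcal{SHIQ}$.*

*When they hold, $K$ and $K^\bot$ have the same closure over $\mathcal{SHIQ}$.*

*Proof.* (c) ⇒ (a) is immediate.

(a) ⇒ (b). By Proposition 4, some model $\mathcal M$ of $K$ realizes all $\mathcal{SHIQ}$ concepts of rank $0$. Suppose that $C\sqsubseteq D$ is in $K_F$ and that a model $\mathcal N$ of $K$ realizes $F^\bot$, where $F=C\sqcap\neg D$.

Let $d$ be the role depth of $F$ and $\ell$ the number of nominals in $K$. Take fresh names $A_0,\dots,A_\ell$ and put $B_j=A_j\sqcap\bigsqcap_{i\ne j}\neg A_i$. Let $F_j$ be the conjunction of $F^\bot$ and all concepts $\forall R_1\dots\forall R_e.B_j$, where $0\le e\le d$ and the $R_i$ are roles of $K$ or their inverses.

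For a fresh role $r$, the concept $\exists r.F_j$ has rank $0$: in $\mathcal N$, make $A_j$ and $r$ total and the other $A_i$ empty. So $\mathcal M$ has an instance $x_j$ of each $F_j$. The $\ell+1$ sets of elements within $d$ steps of the $x_j$ are pairwise disjoint. One of them thus contains no element named by a nominal of $K$. At its centre, $F$ and $F^\bot$ agree. Hence $\mathcal M$ violates $C\sqsubseteq D$, a contradiction.

(b) ⇒ (c). We first show by induction on $i$ that every model $\mathcal N$ of $E_i$ satisfies $K_F^\bot$. Take $\mathcal N$ as the distinguished member, at level $i$. For each antecedent $C$ of rank $j<i$, add at level $j$ a model of $E_j$ with a typical instance of $C$. By the induction hypothesis and Proposition 6, the stack is a model of $K$. It satisfies $K_F^\bot$ by (b), and so does its summand $\mathcal N$.

Now take a model of $K$ as the distinguished member, at level $0$. For each $\mathcal{SHIQ}$ concept $C$ of finite rank $j$, add at level $j$ a model of $E_j$ with a typical instance of $C$. The stack $\mathcal M$ is a model of $K$ with $k_{\mathcal M}(C)\le\mathit{rank}(C)$ for all $\mathcal{SHIQ}$ concepts $C$. It is exact by Proposition 2.

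For the last claim, let $E'_i$ be the sequence for $K^\bot$, and assume that $E_i$ and $E'_i$ have the same defaults. We have shown that every model of $E_i$ is a model of $E'_i$. Conversely, take a model of $E'_i$ with least rank $0$. Its disjoint union with a model of $K$, with ranks unchanged, is a model of $E_i$ in which its typical elements are still typical. So the same $\mathcal{SHIQ}$ concepts are exceptional for $E_i$ and $E'_i$, and the claim follows by induction. ∎

**Corollary 1.** *For TBoxes with nominal-free defaults, it is decidable whether $\overline K_{\mathcal{SHIQ}}$ has a semantics.*

*Proof.* Condition (b) is decidable by Proposition 1, so it remains to decide flatness. For a default $\mathbf T(C)\sqsubseteq D$ of $K$, the concept $C\sqcap\neg D$ never has rank $0$. If one of these concepts has finite rank, the closure is not flat. Otherwise they are all empty in every model of every $E_i$. Such a model, ranked constantly, is then a model of $K$, and the closure is flat. ∎

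## 5 Undecidability for less expressive queries

The proof of Theorem 1 needs queries that can express the axioms of $K^\bot$. We now show that a small loss of expressivity makes the problem undecidable.

An instance $\Pi$ of Post's correspondence problem consists of pairs $(\alpha_i,\beta_i)$, $1\le i\le m$, of nonempty words over $\{a,b\}$. A solution is a nonempty sequence $i_1\dots i_p$ with $\alpha_{i_1}\cdots\alpha_{i_p}=\beta_{i_1}\cdots\beta_{i_p}$. The unsolvable instances are not recursively enumerable [15].

We represent a solution by two paths through the same elements, along roles $u$ and $v$. Let $\mathit{Let}=L_a\sqcup L_b$ and $\mathit{Idx}=N_1\sqcup\dots\sqcup N_m$. For $r\in\{u,v\}$, let $\bar r$ be the other role, and put
$$\langle\varepsilon\rangle_r=\exists r.(\mathit{Idx}\sqcup\mathit{End}),\qquad \langle cw\rangle_r=\exists r.(L_c\sqcap\langle w\rangle_r).$$
The *path axioms* state that $\mathit{Start},\mathit{End},L_a,L_b,N_1,\dots,N_m$ are pairwise disjoint and that, for both roles $r$ and all $i$:
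$$\begin{gathered}
\top\sqsubseteq(\le1\,r.\top)\sqcap(\le1\,r^-.\top),\qquad \mathit{Start}\sqsubseteq\exists r.\mathit{Idx}\sqcap\neg\exists r^-.\top,\qquad \mathit{End}\sqsubseteq\neg\exists r.\top,\\
\mathit{Idx}\sqcup\mathit{Let}\sqsubseteq\exists r.(\mathit{Idx}\sqcup\mathit{Let}\sqcup\mathit{End}),\qquad N_i\sqsubseteq\langle\alpha_i\rangle_u\sqcap\langle\beta_i\rangle_v .
\end{gathered}$$

For $Y\in\{\mathit{Idx},\mathit{Let}\}$, a *$Y$-walk* is a finite or infinite walk along $u$ and $v$ that changes role only at instances of $Y$.

**Proposition 7.** *In a model of the path axioms, let $s$ be an instance of $\mathit{Start}$. Suppose that at most one instance of $\mathit{End}$ is reachable from $s$ along $u$ and $v$, and that no infinite $\mathit{Idx}$-walk or $\mathit{Let}$-walk starts at $s$. Then $\Pi$ has a solution.*

*Proof.* A walk that never changes role is a $Y$-walk. So the $u$-path from $s$ is finite, and it ends in the unique reachable instance $e$ of $\mathit{End}$. Its inner elements are distinct, and their labels spell $i_1\alpha_{i_1}\cdots i_p\alpha_{i_p}$ with $p\ge1$. Likewise, the $v$-path from $s$ ends in $e$ and spells $j_1\beta_{j_1}\cdots j_{p'}\beta_{j_{p'}}$.

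Fix $Y$, and let $x$ be an instance of $Y$ on the $u$-path. Following $u$ up to $x$ and then following $v$ gives a $Y$-walk, so $v$ leads from $x$ to $e$. Since $v$ is injective and $s$ has no $v$-predecessor, $x$ lies on the $v$-path from $s$. By symmetry, the two paths contain the same instances of $Y$.

They also contain them in the same order. If $x$ preceded $y$ on one path and followed it on the other, we could alternate between $x$ and $y$ forever.

For $Y=\mathit{Idx}$ this shows that the index sequences agree. For $Y=\mathit{Let}$ it shows that the words agree. ∎

We next introduce five *marks* that the queries cannot see. Their indices $t$ are a symbol $*$ and the four pairs $(Y,r)$. Take a role $h$ and names $H_t$, and abbreviate $M_t=(\ge2\,h^-.H_t)$. The TBox $K_\Pi$ consists of the path axioms and the following, for all $t$, $Y$ and $r$:

1. the $H_t$ are pairwise disjoint, and $\top\sqsubseteq\exists h^-.H_t$;
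2. $M_{Y,r}\sqsubseteq\exists r.\big(M_{Y,r}\sqcup(Y\sqcap M_{Y,\bar r})\big)$;
3. $\mathit{End}\sqcap\neg\{o\}\sqsubseteq M_*$ and $\exists u.M_*\sqcup\exists v.M_*\sqsubseteq M_*$;
4. $\mathit{Start}\sqcap M_*\sqsubseteq\bigsqcup_{Y,r}M_{Y,r}$;
5. $\{o\}\sqsubseteq\mathit{Ab}$ and $\mathbf T(\top)\sqsubseteq\neg\mathit{Ab}$.

By (2), an instance of $M_{Y,r}$ starts an infinite $Y$-walk whose first step is along $r$. By (3), every instance of $\mathit{End}$ reachable from an element outside $M_*$ is equal to $o$.

The TBox is satisfiable. Take one instance of each $H_t$, make $h$ total, let $o$ be one of the five elements, let $\mathit{Ab}=\{o\}$, and leave everything else empty. Proposition 5 therefore applies, and $\mathit{rank}(\mathit{Ab})=1$.

Let $Q^+$ consist of the $\mathcal{SHIQ}$ concepts with no number restriction on $h^-$; the quantifiers $\exists h^-$ and $\forall h^-$ are allowed. Let $Q^-$ consist of the $\mathcal{ALC}$ concepts built from $u$, $v$ and the concept names of $K_\Pi$.

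**Proposition 8 (Removing the nominal).** *Suppose that $\Pi$ has no solution, and let $K_F$ be the strict part of $K_\Pi$. For every model $I$ of $K_F$ there is a model $I'$ of $K_F^\bot$ on $\Delta\times\mathbb N$ such that $C^{I'}=C^I\times\mathbb N$ for all $C\in Q^+$.*

*Proof.* Let $W_*=\Delta$. Let $W_{Y,r}$ be the set of elements that start an infinite $Y$-walk with first step along $r$. Then $M_t^I\subseteq W_t$ for all $t$.

Copy all concept names, and all roles except $h$, into each layer $\Delta\times\{n\}$. For each $(y,x)\in h^I$ and each $n$, add an $h$-edge from $(y,n)$ to

- $(x,\lfloor n/2\rfloor)$, if $y\in H_t^I$ and $x\in W_t$ for some $t$;
- $(x,n)$, otherwise.

For every role or inverse role $R$ other than $h^-$, the projection to $\Delta$ maps the $R$-successors of $(x,n)$ bijectively onto those of $x$. For $h^-$ it maps them surjectively. Induction on concepts gives $C^{I'}=C^I\times\mathbb N$ for $C\in Q^+$. In particular, the path axioms and (1) hold in $I'$.

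If $x\in W_t$, each $h$-predecessor of $x$ in $H_t$ yields two predecessors of $(x,n)$, and there is at least one by (1). If $x\notin W_t$, then $x$ has exactly one $h$-predecessor in $H_t$, because $x\notin M_t^I$ and by (1). By disjointness of the $H_t$, it yields exactly one predecessor of $(x,n)$. Thus $M_t^{I'}=W_t\times\mathbb N$.

Axiom (2) now holds by the definition of $W_{Y,r}$. The axioms (3), with $\bot$ for $\{o\}$, hold because $M_*$ is total. The strict axiom in (5) becomes trivial.

For (4), we need every $s\in\mathit{Start}^I$ to belong to some $W_{Y,r}$. If $s\in M_*^I$, this follows from (4) in $I$. Otherwise, every instance of $\mathit{End}$ reachable from $s$ equals $o^I$. Since $\Pi$ has no solution, Proposition 7 supplies an infinite $Y$-walk. ∎

**Theorem 2 (Undecidability).** *The $\mathcal{ALCOIQ}$ TBox $K_\Pi$, which has one nominal and one nominal-free default, satisfies the following.*

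- *(i) If $\Pi$ has no solution, $K_\Pi$ has a minimal model that is exact for $Q^+$.*
- *(ii) If $\Pi$ has a solution, the closure of $K_\Pi$ over $Q^-$ is inconsistent, and $K_\Pi$ has no $Q^-$-canonical model.*

*Hence, let $Q$ be $\mathcal{ALC}$, $\mathcal{ALCQ}$, $\mathcal{SHI}$, $Q^+$, or the set of $\mathcal{SHIQ}$ concepts not mentioning $h$. None of the following properties of a TBox $K$ is recursively enumerable: $\overline K_Q$ is consistent; $\overline K_Q$ has a semantics; $K$ has a $Q$-canonical model.*

*Proof.* (i) For each concept of $Q^+$ satisfiable with respect to $K_F$, choose a model $I$ realizing it and form $I'$. Take the disjoint union of all these $I'$ and one model of $K_F$, which interprets $o$. The union satisfies $K_F$ and realizes every satisfiable concept of $Q^+$. Give rank $1$ to the instances of $\mathit{Ab}$ and rank $0$ to the others. By Proposition 5, this is a minimal model, and it is exact for $Q^+$.

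(ii) Let $i_1\dots i_p$ be a solution, with common word $w$. Take elements $s\in\mathit{Start}$ and $e\in\mathit{End}$, one element of $N_{i_j}$ for each $j\le p$, and one suitably labelled element for each position of $w$. Let $u$ run from $s$ to $e$ through these elements, spelling $i_1\alpha_{i_1}\cdots i_p\alpha_{i_p}$. Let $v$ do the same, spelling $i_1\beta_{i_1}\cdots i_p\beta_{i_p}$. Both paths visit the index elements, and the letter elements, in their natural order.

Add one element of each $H_t$, with $h$-edges to all elements. Put $o=e$ and $\mathit{Ab}=\{e\}$. All marks are empty, and we have a model of $K_F$. We still have one if we add $e$ to $H_*$, since $e$ has no $h$-successor.

Any $Y$-walk meets the instances of $Y$ in increasing order, and follows one of the two paths between them. So, for some $n\ge1$, there is no $Y$-walk of $n$ steps, for either $Y$. Define
$$B^0_{Y,r}=\bot,\qquad B^{j+1}_{Y,r}=\forall r.\big(B^j_{Y,r}\sqcap(\neg Y\sqcup B^j_{Y,\bar r})\big).$$
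In any interpretation, $B^n_{Y,r}$ says that no $Y$-walk of $n$ steps begins at the current element with an $r$-step. Let $\ell$ be the length of the $u$-path, and put
$$G=\mathit{Start}\sqcap\neg\mathit{Ab}\sqcap\bigsqcap_{Y,r}B^n_{Y,r},$$
$$G_1=G\sqcap(\exists u.)^\ell(\mathit{End}\sqcap H_*),\qquad G_2=G\sqcap(\exists u.)^\ell(\mathit{End}\sqcap\neg H_*).$$
The concepts $G_1$ and $G_2$ belong to $Q^-$, and our two models show that both have rank $0$.

In any model of $K_\Pi$, an instance of $G$ belongs to no $M_{Y,r}$, by (2). It is therefore outside $M_*$, by (4), so every instance of $\mathit{End}$ reachable from it is $o$. Realizing $G_1$ thus forces $o\in H_*$, and realizing $G_2$ forces $o\notin H_*$. No model does both, so none is $Q^-$-canonical. On the other hand, every model realizes $\mathit{Ab}$, which has rank $1$. By Proposition 3, a model satisfying the closure would realize both $G_1$ and $G_2$.

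Finally, each listed language lies between $Q^-$ and $Q^+$. So each of the three properties holds for $K_\Pi$ iff $\Pi$ has no solution. ∎

In case (ii), just two members of the closure, $\mathbf T(G_j\sqcup\mathit{Ab})\sqsubseteq\neg\mathit{Ab}$ for $j=1,2$, already contradict $K_\Pi$. Membership in the closure is decidable, but no algorithm can tell whether such a pair exists.

## 6 Canonical and Maximal Models

We return to the canonical models of [6], which depend on one query. A usual hardness reduction is not enough here. The types realized in its models reveal the encoded computation, so different accepting computations may give incomparable profiles.

We avoid this by storing the computation in the *number* of instances of each type. Every type used for the computation has one or two instances, and a profile cannot tell which. Below, a set $J\subseteq[0,2^n)$ is written as a string of $2^n$ bits.

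**Proposition 9 (Sets of realized types).** *Fix an NP language $\mathcal L$ of pairs $(z,J)$ with $J\subseteq[0,2^{|z|})$. From $z$ one can compute in polynomial time a strict $\mathcal{ALCOIQ}$ TBox $K_z$, with one nominal, that has the following property. There are a nonempty set $\mathcal B$ of types, and distinct types $t_j\notin\mathcal B$ for $j<2^{|z|}$, such that the sets of types realized by models of $K_z$ are exactly*
$$\mathcal B\cup\{t_j\mid j\in J\}\qquad\text{for }(z,J)\in\mathcal L .$$
*In these models, $t_j$ is defined by a conjunction $V_j$ of concept names of $K_z$ and their negations, computable in polynomial time from $z$ and $j$.*

The proof is in the Appendix. Adding Boolean combinations of concept names of $K_z$ to $\mathcal S$ does not change which elements have the same type.

**Theorem 3 (Existence of canonical models).** *Given a $\mathcal{SHOIQ}$ TBox $K$ and a query $q$, with numbers in unary, deciding whether $K$ has a $Q_q$-canonical model is $\mathrm{P}^{\mathrm{NExp}}$-complete. Hardness holds for strict $\mathcal{ALCOIQ}$ TBoxes with one nominal and the query $\top\sqsubseteq\top$.*

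*Proof.* (Upper bound) Let $\tau$ be the number of types that are realized in some model of $K$. The question whether $\tau\ge t$, with $t$ in binary, is in NExp: guess $t$ distinct types and test each by Proposition 1. Binary search finds $\tau$ with polynomially many oracle calls. If $\tau=0$, reject. Otherwise, it remains to ask whether one model realizes at least $\tau$ types.

Take a fresh nominal, a fresh role $s$, and a binary counter made of fresh concept names. Require an $s$-chain that starts at the nominal with counter value $\tau-1$ and counts down to $0$. Enumerate $\mathcal S$ as $C_1,\dots,C_e$, and require at every element of the chain but the last
$$\bigsqcup_j\Big(\neg C_j\sqcap\forall s.C_j\sqcap\bigsqcap_{i<j}\big((C_i\sqcap\forall s.C_i)\sqcup(\neg C_i\sqcap\forall s.\neg C_i)\big)\Big).$$
Types then increase lexicographically along the chain. The extended TBox has polynomial size, and it is satisfiable iff some model of $K$ realizes at least $\tau$ types. One more oracle call decides this.

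(Lower bound) Consider a polynomial-time machine with an NExp oracle. We may assume that on input $z$ it asks exactly $p$ questions and halts in polynomial time, whatever the answers are.

Call the binary number $y=a_1\dots a_pb$ *plausible* if, in the run with answers $a_1,\dots,a_p$, every question answered $1$ belongs to the oracle, and $b$ is the output. Plausibility is in NExp. At the first place where a plausible sequence of answers differs from the true one, it has $0$ instead of $1$. So the largest plausible number $y^*$ describes the true run, and $z$ is accepted iff $y^*$ is odd.

Let $\mathcal L$ contain $(z,J)$ when, for some plausible $y$,

- $y$ is odd and $J=[0,2y+1]$; or
- $y$ is even and $J$ is $[0,2y]$ or $[0,2y-1]\cup\{2y+1\}$.

After padding $z$ polynomially, these sets lie in $[0,2^{|z|})$ and $\mathcal L$ is in NP. If $y^*$ is odd, $[0,2y^*+1]$ includes all the sets. If $y^*$ is even, both $2y^*$ and $2y^*+1$ occur, but never in the same set. By Proposition 9, $K_z$ has a canonical model iff $z$ is accepted. ∎

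Thus, unless $\mathrm{NExp}=\mathrm{coNExp}$, the existence of canonical models does not reduce in polynomial time to a single satisfiability test in $\mathcal{SHOIQ}$, nor to a single entailment test.

When canonical models are missing, it is natural to use maximal ones. The two notions coincide whenever a canonical model exists.

**Theorem 4 (Entailment over maximal models).** *Consider $\mathcal{ALCOIQ}$ TBoxes $K$ with one nominal and one default, and queries $q=(\mathbf T(C)\sqsubseteq D)$ in which $C$ and $D$ are Boolean combinations of concept names.*

- *(i) Deciding whether $q$ holds in all minimal $Q_q$-maximal models of $K$ is $\mathrm{coNExp}^{\mathrm{NP}}$-hard.*
- *(ii) Deciding whether $q$ holds in all minimal $\mathcal{ALC}$-maximal models of $K$ is undecidable, even for a fixed $q$.*

*Proof.* (i) Let $L\in\mathrm{NExp}^{\mathrm{NP}}$. There are a polynomial $p$ and an NP language $L'$ such that $z\in L$ iff $(z,U)\notin L'$ for some bit string $U$ of length $2^{p(|z|)}$. The sets $J_U=\{2i+2+U_i\mid i<2^{p(|z|)}\}$ are pairwise incomparable.

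After padding $z$, let $\mathcal L$ contain $(z,\{0\}\cup J_U)$ for all $U$, and $(z,\{0,1\}\cup J_U)$ whenever $(z,U)\in L'$. Then $\mathcal L$ is in NP, and some maximal set for $z$ omits $1$ iff $z\in L$.

Add the default $\mathbf T(\top)\sqsubseteq\neg V_0$ to $K_z$. By Proposition 5, the realized sets of types are unchanged, and in minimal models the instances of $V_0$ have rank $1$ and all other elements have rank $0$. So $\mathbf T(V_0\sqcup V_1)\sqsubseteq V_1$ holds in a minimal model iff that model realizes $V_1$. It holds in all minimal maximal models iff $z\notin L$.

(ii) Take a fresh concept name $Z$ and a fresh role $g$. Let
$$K'=K_\Pi\cup\{Z\sqsubseteq\exists g^-.(\{o\}\sqcap M_*)\},\qquad q=\big(\mathbf T(Z\sqcup\mathit{Ab})\sqsubseteq\neg\mathit{Ab}\big).$$

Suppose that $\Pi$ has no solution. Let $I_0$ be the five-element model of $K_\Pi$ described before Proposition 8, extended by a second instance of $H_*$, with $h$ still total. Then $o\in M_*$ in $I_0$. For each $\mathcal{ALC}$ concept realized in a model $I$ of $K'$, form $I'$ by Proposition 8. Take the disjoint union of $I_0$ and all these $I'$, and add $g$-edges from $o$ to all instances of $Z$.

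No edge leaves any $I'$, so $\mathcal{ALC}$ concepts keep their values there. Ranked as in Proposition 5, the union is an $\mathcal{ALC}$-canonical model of $K'$. Hence all $\mathcal{ALC}$-maximal models are canonical. They realize $Z\sqcap\neg\mathit{Ab}$, which can be made nonempty in $I_0$ by adding one $g$-edge. So the minimal ones satisfy $q$.

Suppose that $\Pi$ has a solution. The concept $G_1$ from Theorem 2 is realized in a model of $K'$ with $Z$ empty. Consider the $\mathcal{ALC}$-profiles of the models of $K'$ that realize $G_1$. By first-order compactness and Proposition 5, every chain of such profiles is bounded by another one. Zorn's lemma gives an $\mathcal{ALC}$-maximal model realizing $G_1$, which we rank minimally.

An instance of $G_1$ is outside $M_*$ and reaches $o$ along $u$. By (3), $o\notin M_*$, so $Z$ is empty. Since $\mathit{Ab}$ is not empty, $q$ fails. ∎

## 7 Related Works

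The closest work after [6] is that of Bonatti [1], who identifies the disjoint model union property as what rational closure needs. Example 1 and the last claim of Proposition 4 are simple instances of the failure he points out. Theorems 1 and 2 go from logics to individual TBoxes: the first gives an exact criterion, and the second shows that no effective criterion exists for weaker queries. Bonatti also introduces a different construction, stable rational closure, about which we make no claim.

Giordano and Theseider Dupré [7,8] note that nominals prevent canonical models already in extensions of $\mathcal{EL}$, and obtain $\Pi^p_2$ lower bounds there. In [7] they require only that the concepts under $\mathbf T$ be realized. Theorem 4 concerns another weakening, which keeps all types. Its first lower bound matches the complexity of subsumption under concept circumscription in $\mathcal{ALCIO}$ [2].

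Casini, Straccia and Meyer [5] treat rational closure for nominal safe $\mathcal{ELO}_\bot$. The TBox of Example 1 is nominal safe, so that condition does not suffice for a semantics once queries have all the constructors of $\mathcal{ALC}$. Lutz, Piro and Wolter [12] use invariance under disjoint unions to characterize logical equivalence to TBoxes of a given DL. Theorem 1 is similar in spirit, but it compares closures.

Section 5 builds on two earlier ideas. Bonatti and Peron [3] combine nominals, injective roles and the absence of infinite paths to prove a $\mu$-calculus undecidable. Lutz, Walther and Wolter [13] use symbols hidden from the queries to prove conservative extensions undecidable in $\mathcal{ALCQIO}$. Our reduction also needs all satisfiable query concepts to be realizable together and without the nominal, which Proposition 8 provides.

In Section 6, the counting argument follows Hemachandra [9], and the maximization over oracle answers follows Krentel [10]. Describing models by integer constraints on multiplicities is familiar from the two-variable fragment with counting [16]. We use such constraints in the opposite direction, to keep a computation out of the realized types.

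## 8 Conclusions

We have examined how far the correspondence of [6] between rational closure and ranked models extends to $\mathcal{SHOIQ}$. With $\mathcal{SHIQ}$ queries and nominal-free defaults, every non-flat closure that has a semantics is the closure of a $\mathcal{SHIQ}$ TBox. With $\mathcal{ALC}$ queries, the TBoxes whose closure has a semantics are not recursively enumerable, so no effective syntactic condition describes them all. Neither testing for canonical models nor replacing them by maximal ones keeps the complexity of $\mathcal{SHOIQ}$, unless $\mathrm{NExp}=\mathrm{coNExp}$.

Two questions remain. Theorem 1 does not cover nominals inside defaults, and we have not proved an upper bound matching Theorem 4(i).

## APPENDIX: Encoding NP families as sets of types

We prove Proposition 9, first expressing a computation by inequalities and then expressing the inequalities by a TBox. Let $n=|z|$.

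**The computation.** Fix a deterministic one-tape verifier for $\mathcal L$. Its initial tape holds a left marker, then $z$, then the $2^n$ bits of $J$, then a binary certificate of a prescribed length $2^{O(n)}$, then blanks. The head starts on the marker and never moves to its left. Halting configurations repeat forever.

Choose a power of two $N=2^{O(n)}$, at least $4$, that exceeds the time and space used by at least $2$. A run is then an array indexed by *cells* $c=(i,j)\in\mathbb Z_N^2$, over a fixed alphabet $\Gamma$ of tape symbols and state–symbol pairs. For $i<N-1$, the entry at $(i+1,j)$ is a fixed function $\delta$ of the entries at $(i,j-1)$, $(i,j)$ and $(i,j+1)$.

Call $\gamma\in\Gamma$ *forbidden at $c$* if it contains the rejecting state, or if $c$ is in row $0$ and $\gamma$ does not fit the initial format. The format fixes all entries except the bits of $J$ and of the certificate. The arrays that obey $\delta$ and have no forbidden entry are exactly the accepting runs.

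**The inequalities.** An *address* is a sort together with a cell. The sorts are $U_1,\dots,U_{|\Gamma|+4}$, a sort $P_\gamma$ for each $\gamma\in\Gamma$, and $V$. Sort $V$ is allowed only at the cells $(0,j)$ with $j<2^n$.

We assign a cardinal $\sigma(c)$ to each address $(\sigma,c)$, subject to $U_1(0,0)=1$ and the following conditions.

- (A) $U_1(i,j)=U_1(i,j+1)$, $\ U_1(i,j)=U_1(i+1,j)$, and $U_e(c)=U_1(c)$ for all $e$.

These force every $U_e(c)$ to be $1$. A constant in the remaining conditions abbreviates a sum of distinct $U_e(c)$, where $c$ is the cell indexing the condition.

- (B) $1\le P_\gamma(c)$ for all $\gamma$, and $\sum_\gamma P_\gamma(c)=|\Gamma|+1$.
- (C) For $c=(i,j)$ with $i<N-1$, and all $\gamma_1,\gamma_2,\gamma_3$:
$$P_{\gamma_1}(i,j-1)+P_{\gamma_2}(i,j)+P_{\gamma_3}(i,j+1)\le P_{\delta(\gamma_1,\gamma_2,\gamma_3)}(i+1,j)+4 .$$
- (D) $P_\gamma(c)\le1$ whenever $\gamma$ is forbidden at $c$.
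- (E) $V(0,j)+1=P_{\mathtt 1}(0,n+1+j)$ for $j<2^n$, where $\mathtt 1$ is the tape symbol for the bit $1$.

By (B), at each cell exactly one $P_\gamma$ is $2$ and the others are $1$. Regard this $\gamma$ as the entry of the cell. The right side of (C) is at least $5$, so (C) matters only when its left side is $6$. It then says that the array obeys $\delta$. Condition (D) excludes forbidden entries. Condition (E) makes $V(0,j)$ equal to $1$ for $j\in J$ and to $0$ otherwise.

Solutions are therefore finite and correspond to accepting runs. The addresses with nonzero value are all those of sorts $U_e$ and $P_\gamma$, together with $(V,(0,j))$ for $j\in J$.

Split each equation into two inequalities, and split (C) according to $j \bmod 4$. We obtain a constant number of *rules*. Each rule is a family of inequalities indexed by cells $c$, saying that the total value on a set $D_c$ of addresses is at most the total value on a set $R_c$. Within a rule, the $D_c$ are pairwise disjoint, and so are the $R_c$.

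Addresses have $O(n)$ bits. For each rule, circuits computable from $z$ in polynomial time decide whether an address lies in some $D_c$ and, if so, output $c$. The same holds for the $R_c$.

**The TBox.** Introduce a concept name for each address bit. Introduce one for each circuit gate, defined by an equivalence from the names of its inputs. State that the bits of every element form an allowed address, and that $\{o\}$ is equivalent to the address $(U_1,(0,0))$.

For each rule, let $D$ and $R$ be the gates recognizing $\bigcup_cD_c$ and $\bigcup_cR_c$. Let $F_l$ and $F'_l$ be the respective output gates for bit $l$ of $c$. With a fresh role $r$, add
$$D\sqsubseteq\exists r.R,\quad \exists r.\top\sqsubseteq D,\quad \top\sqsubseteq(\le1\,r^-.\top),\quad F_l\sqsubseteq\forall r.F'_l,\quad \neg F_l\sqsubseteq\forall r.\neg F'_l .$$
This is $K_z$.

In a model, choose an $r$-successor in $R$ for each instance of $D$. For each $c$, this injects the elements with address in $D_c$ into those with address in $R_c$. So the numbers of elements at the addresses form a solution. Conversely, given a solution, create the prescribed number of elements at each address, and interpret each $r$ as a union of such injections. This gives a model.

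It remains to check that types carry no information beyond addresses. All concept names, and $\{o\}$, are determined by the address. For the remaining non-Boolean subconcepts, $K_z$ entails
$$\exists r.R\equiv\exists r.\top\equiv D,\qquad(\le1\,r^-.\top)\equiv\top,$$
$$\forall r.F'_l\equiv\neg D\sqcup F_l,\qquad\forall r.\neg F'_l\equiv\neg D\sqcup\neg F_l .$$
Thus an address determines the same type in every model. Distinct addresses give distinct types, since the address bits belong to $\mathcal S$.

Let $\mathcal B$ consist of the types of the addresses of sorts $U_e$ and $P_\gamma$. Let $t_j$ be the type of $(V,(0,j))$, and let $V_j$ be the conjunction describing its address bits. These have the required properties. ∎
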